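# The Optimal Modulus and Order of Faithful Decompositions, via a Gap-Free Range of Determinants

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the modulus and the parts of a faithful decomposition have to be. A faithful decomposition splits the right-hand side of a system $Dx=b$, $x\in\mathbb Z_{\ge0}^t$, into small vectors in such a way that every solution splits along with it. For matrices with $d$ rows and coefficients bounded by $\Delta$, Lassota and Ligthart (2026) made these decompositions piecewise affine on the residue classes of a modulus of size $2^{\mathcal O(d\Delta)^{d^3}}$.

We prove that the admissible moduli are exactly the multiples of $\kappa$, the least common denominator of the inverses of the bases. For *every* $b$, the best order of a decomposition that is faithful for all such matrices is $\min\{\|b\|_\infty,\kappa\}$, up to a singly exponential factor. We then show that $\ln\kappa=((1+o(1))\sqrt d\Delta)^d$ as $d\to\infty$, uniformly in $\Delta$. The previous lower bound was $\Omega(\Delta^d)$. This also settles the growth of the bound in Klein's vector rearrangement lemma and of the period in Ligthart's periodic convexity theorem.

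The key step is to show that every integer up to $2^{-o(d)}$ times Hadamard's bound is the determinant of a $d\times d$ matrix with entries bounded by $\Delta$. The same holds for $0/1$ matrices, where the longest known range had length $\Omega(2^d/d)$ and ours has length $((\frac12-o(1))\sqrt d)^d$.

## 1 Introduction

We study the limits of a decomposition technique for block-structured integer linear programs (ILPs). A *4-block* ILP has constraints

$$Ax_0+B_1x_1+\dots+B_nx_n=b_0,\qquad C_ix_0+D_ix_i=b_i\quad\forall i\in[n]$$

over nonnegative integer vectors. It is called *$n$-fold* if $x_0$ is absent, and *2-stage stochastic* if the first group of constraints is absent. Throughout, $d\ge1$ is the number of rows of a diagonal block $D_i$, and the integer $\Delta\ge1$ bounds its entries in absolute value.

A decomposition $b=b_1+\dots+b_\ell$ is *faithful* for $D$ if every nonnegative integer solution of $Dx=b$ is a sum of such solutions for the right-hand sides $b_1,\dots,b_\ell$. Its *order* is the largest $\infty$-norm of a part. Faithful decompositions turn arbitrary bricks into copies of boundedly many small ones.

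The existence of decompositions of bounded order goes back to the finiteness of atomic fibers [1, 17]. Explicit bounds come from the vector rearrangement lemma of Klein [13] and its strengthening by Cslovjecsek, Eisenbrand, Pilipczuk, Venzin, and Weismantel [5]. Cslovjecsek, Koutecký, Lassota, Pilipczuk, and Polak [6] introduced faithful decompositions, with order $2^{(d\Delta)^{\mathcal O(d)}}$, to solve $n$-fold ILPs with large entries. Lassota and Ligthart [15] obtained order $2^{\mathcal O(d\Delta)^d}$ and extended the method to 4-block ILPs. They showed that the multiplicities of the parts can be made *affine* in $b$, once one fixes a face of a hyperplane arrangement and the residue of $b$ modulo a number $M=2^{\mathcal O(d\Delta)^{d^3}}$.

Guessing a residue also drives the algorithms of Eisenbrand and Rothvoss [8] and Ligthart [16], and the two recent proofs that 4-block ILP is fixed-parameter tractable [12, 14]. In particular, Ligthart shows that value functions of programs with $d$ rows are convex extensible on the residue classes of a modulus of size $2^{\mathcal O((\sqrt d\Delta)^d)}$.

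The lower bound recorded in [16] is $2^{\Omega(\Delta^d)}$, and it comes from base-$\Delta$ encodings such as Klein's [13]. For $\Delta=1$, such encodings give $2^{2^{\Omega(d)}}$, against an upper bound of $2^{2^{\mathcal O(d\log d)}}$. These examples also concern only specially chosen right-hand sides.

This suggests the following question. *For which moduli can faithful decompositions be made affine, and how small can the parts be for a given right-hand side?*

### 1.1 Contributions

Both parts of the question are answered by one number. For an integer matrix $D$ with $d$ rows and rank $d$, let $\kappa(D)$ be the least positive integer such that $\kappa(D)\cdot U^{-1}$ is integral for every nonsingular $d\times d$ submatrix $U$ of $D$. This is a variant of the $k$-regularity of Appa and Kotnyek [2]. We call $M$ an *affine modulus* for $D$ if piecewise affine faithful decompositions, of any order, exist on its residue classes (Definition 7).

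**Theorem 1.** *Let $D\in\{-\Delta,\dots,\Delta\}^{d\times t}$ have rank $d$. The affine moduli for $D$ are exactly the positive multiples of $\kappa(D)$. For the modulus $\kappa(D)$, the decompositions can be chosen with at most $d+1$ distinct parts and order at most $dt(\sqrt d\Delta)^{2d^5}\cdot\kappa(D)$.*

The decompositions in [15] are faithful for all matrices with parameters $d,\Delta$ at once. Equivalently, they are faithful for the matrix $D^*$ whose columns are all vectors in $\{-\Delta,\dots,\Delta\}^d$. Write $\kappa(d,\Delta)=\kappa(D^*)$, and let $\xi(b)$ be the least order of a faithful decomposition of $b$ for $D^*$. The next theorem shows that no right-hand side is substantially easier than another of the same size. We exclude the trivial case $d=\Delta=1$.

**Theorem 2.** *Let $d\Delta\ge2$, $\kappa=\kappa(d,\Delta)$, and $b\in\mathbb Z^d$. In every faithful decomposition of $b$ for $D^*$, all but at most $d^2\log_2\kappa$ parts lie in $\frac\kappa2\mathbb Z^d$. Moreover,*

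$$\min\Bigl\{\frac{\|b\|_\infty}{d^2\log_2\kappa},\ \frac\kappa2\Bigr\}\ \le\ \xi(b)\ \le\ \min\Bigl\{\|b\|_\infty,\ \kappa\cdot(d\Delta)^{\mathcal O(d^5)}\Bigr\}.$$

It remains to find the size of $\kappa(d,\Delta)$. The upper bound below is the usual consequence of Hadamard's inequality, as in [16]. The lower bound is new.

**Theorem 3.** *For $d\Delta\ge2$,*

$$2^{-\mathcal O(d^{0.53})}\cdot(\sqrt d\Delta)^d\ \le\ \ln\kappa(d,\Delta)\ \le\ \ln3\cdot(\sqrt d\Delta)^d.$$

Thus the exponent $d^3$ in the modulus of [15] drops to $d$, and the resulting base $\sqrt d\Delta$ cannot be lowered by any constant factor.

One matrix with a large determinant does not give this lower bound. A Hadamard matrix, for instance, contributes only the denominator $d$. We need many different primes to occur as determinants, and we obtain them from a result on the classical determinant spectrum problem.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for all $d,\Delta\ge1$.*

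1. *Every integer $0\le z\le2^{-cd^{0.53}}(\sqrt d\Delta)^d$ is the determinant of a matrix in $\{-\Delta,\dots,\Delta\}^{d\times d}$.*
2. *Every integer $0\le z\le2^{-cd^{0.53}}(\sqrt d/2)^d$ is the determinant of a matrix in $\{0,1\}^{d\times d}$.*

Hadamard's upper bounds for these two classes are $(\sqrt d\Delta)^d$ and $2^{-d}(d+1)^{(d+1)/2}$, so both ranges are optimal up to a factor $2^{o(d)}$. In particular, $d\times d$ binary matrices have $((\frac12+o(1))\sqrt d)^d$ distinct determinants. To our knowledge, the best previous lower bound, both on this number and on the gap-free range, is the bound $\Omega(2^d/d)$ of Shah [19].

The number $\kappa(d,\Delta)$ also controls other tools for block-structured ILPs, so Theorem 3 applies to them as well.

**Corollary 5.** *Let $d\Delta\ge2$ and $\kappa=\kappa(d,\Delta)$.*

1. *(Klein's lemma.) Let $k$ be the least number such that any nonempty multisets $T_1,\dots,T_n$ of vectors in $\{-\Delta,\dots,\Delta\}^d$ with a common sum have nonempty submultisets with a common sum and at most $k$ elements each. Then $\kappa\le k\le\kappa\cdot(d\Delta)^{\mathcal O(d^5)}$.*
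2. *(Periodic convexity.) Suppose that $b\mapsto\min\{f(x)\mid Dx=b,\ x\text{ integral}\}$ agrees with a convex function on $M\mathbb Z^d$, for every matrix $D$ with parameters $d,\Delta$ and every separable convex $f$. Then $\kappa$ divides $M$.*
3. *(Graver complexity.) There is a 2-stage stochastic matrix with one global variable, $d\times d$ diagonal blocks, and entries bounded by $\Delta$ that has a Graver basis element of $\infty$-norm at least $\kappa$.*

Section 2 collects definitions and known facts. Section 3 proves Theorems 1 to 3 and Corollary 5, assuming Theorem 4. Section 4 proves Theorem 4 and can be read independently of Section 3.

## 2 Preliminaries

Let $\mathcal B=\{-\Delta,\dots,\Delta\}^d$, and let $\mathcal U$ be the set of nonsingular $d\times d$ matrices with columns in $\mathcal B$. Put $h=(\sqrt d\Delta)^d$. Hadamard's inequality gives $|\det U|\le h$ for $U\in\mathcal U$. A *basis* of $D$ is a nonsingular $d\times d$ submatrix. We write $e_j$ for the unit vectors and $\operatorname{cone}V=V\mathbb R_{\ge0}^d$. A *face* of a finite set of hyperplanes is a maximal set of points with the same position ($<$, $=$, or $>$) relative to each hyperplane.

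**Definition 6** ([6, 15]). A *faithful decomposition* of $b\in\mathbb Z^d$ for $D\in\mathbb Z^{d\times t}$ is a multiset of *parts* $b_1,\dots,b_\ell\in\mathbb Z^d$ such that

- the parts lie in a common closed orthant and sum to $b$; and
- every $x\in\mathbb Z_{\ge0}^t$ with $Dx=b$ equals $x_1+\dots+x_\ell$ for some $x_i\in\mathbb Z_{\ge0}^t$ with $Dx_i=b_i$.

Its *order* is $\max_i\|b_i\|_\infty$.

Our lower bounds do not use the orthant condition. We identify a multiset with its vector of multiplicities. In particular, a solution for $D^*$ is a multiset of vectors in $\mathcal B$ with sum $b$.

**Definition 7.** A positive integer $M$ is an *affine modulus* for $D$ if there is a finite set $H$ of hyperplanes in $\mathbb R^d$ with the following property. For every $r\in\mathbb Z^d$ and every face $F$ of $H$, there are a finite set $R\subseteq\mathbb Z^d$ and an affine map $\mathcal D_{r,F}\colon\mathbb R^d\to\mathbb R^R$ that sends each $b\in(r+M\mathbb Z^d)\cap F$ to a faithful decomposition of $b$ for $D$.

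We use the following known results.

**Lemma 8.**

1. *(Chebyshev; Hanson [9].) For $y\ge2$, we have $\sum_{p\le y}\ln p=\Omega(y)$, where $p$ ranges over primes, and $\operatorname{lcm}\{1,\dots,\lfloor y\rfloor\}\le3^y$.*
2. *(Baker, Harman, and Pintz [3].) For all sufficiently large $y$, the interval $[y-y^{0.525},y]$ contains a prime.*
3. *(Eisenbrand, Hunkenschröder, and Klein [7].) A minimal nonempty multiset of vectors in $\mathcal B$ with sum zero has at most $(2d\Delta+1)^d$ elements.*
4. *(Gauss; see [10, Chapter 6].) Let $p$ be an odd prime, $\chi$ its Legendre symbol, $\zeta=e^{2\pi i/p}$, and $\gamma=\sum_{j=1}^{p-1}\chi(j)\zeta^j$. Then $\sum_{j=1}^{p-1}\chi(j)\zeta^{aj}=\chi(a)\gamma$ for all integers $a$, and $\gamma^2=\chi(-1)p\equiv1\pmod4$.*

Vectors $m_1,\dots,m_j\in\mathbb Z^n$ form a *primitive family* if they extend to a basis of $\mathbb Z^n$. Equivalently, they are a basis of the lattice of integer points in their span. This holds exactly when the matrix with these rows maps $\mathbb Z^n$ onto $\mathbb Z^j$.

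## 3 Optimal Faithful Decompositions

We first explain where the modulus of [15] can be reduced. That construction writes $b$ in a basis $V$ of a suitable cone and splits off multiples of the basis vectors. Its modulus clears two kinds of denominators: those of the bases of $D$, and those of $V$. The second kind causes the exponent $d^3$. We remove it by choosing $V$ unimodular. The splitting step in Claim 1.2 is the argument of [5], and the decomposition into a root and multiples of generators follows [15].

**Proof of Theorem 1.** Write $\kappa=\kappa(D)$.

*Necessity.* Let $M$ be an affine modulus with hyperplanes $H$, and let $U$ be a basis of $D$. Choose an integer vector $v\in\operatorname{cone}U$ that is not parallel to any hyperplane of $H$. Put $b=NM|\det U|\cdot v$ for a large integer $N$. Then $b$ and all points $b\pm Me_j$ lie in one face $F$. Let $\mathcal D=\mathcal D_{0,F}$.

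The system $Dx=b$ has a nonnegative integer solution supported on $U$. All summands of this solution are supported on $U$, so every part of $\mathcal D(b)$ lies in $U\mathbb Z^d$. Furthermore,

$$2\mathcal D(b)=\mathcal D(b+Me_j)+\mathcal D(b-Me_j),$$

and both terms on the right are nonnegative. Hence every part of $\mathcal D(b+Me_j)$ is a part of $\mathcal D(b)$. It follows that $b+Me_j\in U\mathbb Z^d$, and thus $Me_j\in U\mathbb Z^d$. So $MU^{-1}$ is integral for every basis $U$, and $\kappa$ divides $M$.

*Sufficiency.* Multiples of an affine modulus are affine moduli, so it suffices to treat $\kappa$ itself. Consider the coordinate hyperplanes together with all linear hyperplanes spanned by columns of $D$. They divide $\mathbb R^d$ into closed full-dimensional pointed cones, which we call *cells*. For every basis $U$, each row of $U^{-1}$ is either nonnegative on a given cell or nonpositive on it.

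Call a matrix $V=(v_1,\dots,v_d)\in\mathbb Z^{d\times d}$ *good* if $|\det V|=1$, its columns lie in one cell, and $\|v_j\|_\infty\le h^{2d^4}$ for all $j$.

**Claim 1.1.** *Every $b\in\mathbb R^d$ lies in $\operatorname{cone}V$ for a good matrix $V$.*

Much sharper unimodular covers are known [4], but a short argument suffices here.

*Proof.* Each of our hyperplanes has an integer normal of Euclidean norm at most $h$. Therefore each extreme ray of a cell has an integer generator of Euclidean norm at most $h^{d-1}$. By Carathéodory's theorem, $b\in\operatorname{cone}V$ for a matrix $V$ consisting of $d$ independent generators of one cell. Thus $|\det V|\le h^{d(d-1)}$.

Suppose that $|\det V|>1$. Take a uniformly random element of $\mathbb Z^d/V\mathbb Z^d$ and represent it as $V\theta$ with $\theta\in[0,1)^d$. Each $\theta_j$ is uniform on a set of the form $\{0,\frac1k,\dots,\frac{k-1}k\}$, so it exceeds $1-\frac1{2d}$ with probability less than $\frac1{2d}$. Also, $\theta=0$ has probability at most $\frac12$. Hence some nonzero $\theta\in[0,1-\frac1{2d}]^d$ has $V\theta\in\mathbb Z^d$.

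Write $b=V\lambda$, choose $j$ minimizing $\lambda_j/\theta_j$ among the indices with $\theta_j>0$, and replace $v_j$ by $V\theta$. The new cone contains $b$ and lies in the old one. The determinant is multiplied by $\theta_j\in(0,1-\frac1{2d}]$, and the largest column norm grows by a factor of at most $d$.

After at most $2d\cdot d(d-1)\ln h$ such steps, $|\det V|=1$. The column norms are then at most $h^{d-1+2d^2(d-1)\ln d}\le h^{2d^4}$. ◁

**Claim 1.2.** *Let $V$ be good and let $b=V\lambda$ with $\lambda\in\mathbb Z_{\ge0}^d$ and $\lambda_j\ge t\kappa$. For every $x\in\mathbb Z_{\ge0}^t$ with $Dx=b$, there is an integer vector $y$ with $0\le y\le x$ and $Dy=\kappa v_j$.*

*Proof.* The vector $x$ is a convex combination of at most $t-d+1\le t$ vertices of $\{x'\ge0: Dx'=b\}$, plus a nonnegative vector. So $x\ge u/t$ for some vertex $u$. This vertex equals $U^{-1}b$, padded with zeros, for a basis $U$.

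We have $U^{-1}v_i\ge0$ whenever $\lambda_i>0$. Otherwise, some row of $U^{-1}$ would be negative on $v_i$ and hence nonpositive on all columns of $V$. It would then be negative on $b$, contradicting $u\ge0$.

Consequently $U^{-1}b\ge\lambda_jU^{-1}v_j\ge t\kappa U^{-1}v_j\ge0$. Take $y=\kappa U^{-1}v_j$, padded with zeros. ◁

Let $H$ consist of the hyperplanes $(V^{-1}b)_j=i\kappa$ for all good $V$, all $j\in[d]$, and all $i\in\{0,\dots,t\}$. Fix a face $F$ and a vector $r$ such that $\Omega=(r+\kappa\mathbb Z^d)\cap F$ is nonempty. By Claim 1.1, the cone of some good $V$ meets $F$. By the choice of $H$, this cone contains $F$.

Put $\lambda(b)=V^{-1}b$. Since $V$ is unimodular, $\lambda(b)$ is integral on $\Omega$ and its residue modulo $\kappa$ is constant there. For each $j$, one of two cases holds throughout $\Omega$.

- $\lambda_j(b)<t\kappa$. The face determines $\lfloor\lambda_j(b)/\kappa\rfloor$, so $\lambda_j(b)$ is a constant, which we call $\alpha_j$.
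- $\lambda_j(b)\ge t\kappa$. Let $\alpha_j$ be the integer in $[(t-1)\kappa,t\kappa)$ that is congruent to $\lambda_j(b)$ modulo $\kappa$.

Let $\mathcal D_{r,F}(b)$ consist of one copy of the root $V\alpha$ and, for each $j$, of $(\lambda_j(b)-\alpha_j)/\kappa$ copies of $\kappa v_j$. These multiplicities are affine in $b$ and are nonnegative integers on $\Omega$. The parts sum to $b$ and lie in one cell, hence in one orthant.

Given a solution for $b$, remove the copies of $\kappa v_j$ one at a time using Claim 1.2. Before each removal, the $j$-th coordinate is at least $\alpha_j+\kappa\ge t\kappa$, so the claim applies. What remains is a solution for $V\alpha$. The decomposition is therefore faithful, and its order is at most $dt\kappa h^{2d^4}$. ∎

For $D^*$ and $d\Delta\ge2$, this construction uses $(d\Delta)^{\mathcal O(d^7)}$ hyperplanes. That is more than in [15], but still singly exponential.

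We next show that parts of size about $\kappa$ are unavoidable. For each $U\in\mathcal U$, every right-hand side has a solution that uses almost only the columns of $\pm U$. This forces almost all parts into $U\mathbb Z^d$, and so we consider the lattice

$$L=\bigcap_{U\in\mathcal U}U\mathbb Z^d.$$

For the rest of this section, $d\Delta\ge2$ and $\kappa=\kappa(d,\Delta)$.

**Lemma 9.** *For an integer $\beta$, we have $\beta e_j\in L$ if and only if $\kappa$ divides $\beta$. Moreover, $\kappa\mathbb Z^d\subseteq L\subseteq\frac\kappa2\mathbb Z^d$.*

**Proof.** The inclusion $\kappa\mathbb Z^d\subseteq L$ holds by definition. Since $\mathcal U$ is closed under permuting and negating rows, $L$ is invariant under permuting and negating coordinates. Thus $\beta e_j\in L$ implies $\beta\mathbb Z^d\subseteq L$. Then all matrices $\beta U^{-1}$ are integral, so $\kappa\mid\beta$. Finally, if $w\in L$, subtracting its reflection in coordinate $j$ gives $2w_je_j\in L$, so $\kappa\mid2w_j$. ∎

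**Proof of Theorem 2.** Fix a faithful decomposition of $b$ for $D^*$.

**Claim 2.1.** *For each $U\in\mathcal U$, at most $d$ parts lie outside $U\mathbb Z^d$.*

*Proof.* Negating columns of $U$ does not change its lattice, so assume $U^{-1}b\ge0$. The integer vector $b-U\lfloor U^{-1}b\rfloor$ has $\infty$-norm at most $d\Delta$, and is therefore a sum of $d$ vectors in $\mathcal B$. This gives a solution $x$ of $D^*x=b$ whose entries outside the columns of $U$ sum to at most $d$. When $x$ is split according to the decomposition, all but at most $d$ summands are supported on $U$. ◁

Starting from $\mathbb Z^d$, repeatedly intersect with a lattice $U\mathbb Z^d$ that makes the intersection smaller, until $L$ is reached. Every step at least doubles the index, and $L$ has index at most $\kappa^d$. So $L$ is an intersection of at most $d\log_2\kappa$ such lattices. By Claim 2.1, all but $d^2\log_2\kappa$ parts lie in $L$, and hence in $\frac\kappa2\mathbb Z^d$.

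If the order is less than $\kappa/2$, the parts in $L$ are zero. Then $\|b\|_\infty$ is at most $d^2\log_2\kappa$ times the order, which proves the lower bound. The upper bound follows from the one-part decomposition and from Theorem 1 with $t=(2\Delta+1)^d$. ∎

The size of $\kappa$ follows from Theorem 4, whose proof we defer to Section 4.

**Proof of Theorem 3.** By Cramer's rule, $\kappa$ divides $\operatorname{lcm}\{1,\dots,\lfloor h\rfloor\}$, which is at most $3^h$.

For the lower bound, put $y=\max\{2,\,2^{-cd^{0.53}}h\}$. Every prime $p\le y$ is the determinant of some $U\in\mathcal U$. For $p=2$ this holds because $d\Delta\ge2$, and otherwise it is Theorem 4. The matrix $\kappa U^{-1}$ is integral and has determinant $\kappa^d/p$, so $p$ divides $\kappa$. Lemma 8(1) now gives $\ln\kappa=\Omega(y)$. ∎

**Proof of Corollary 5.** (1) For each $U\in\mathcal U$ with $U^{-1}e_1\ge0$, let $T_U$ contain the columns of $U$ with multiplicities $\kappa U^{-1}e_1$. All these multisets have sum $\kappa e_1$. Every member of $\mathcal U$ occurs up to the signs of its columns, so a common subsum $w$ lies in $L$. The multiset $T_I$ of the identity matrix consists of $\kappa$ copies of $e_1$. By Lemma 9, a nonempty submultiset of $T_I$ with sum $w$ is all of $T_I$. Hence $k\ge\kappa$.

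For the upper bound, let $T_1,\dots,T_n$ have common sum $b$. If $b=0$, apply Lemma 8(3) to each of them. Otherwise, let $w$ be a nonzero part of a faithful decomposition of $b$ of order $\xi(b)$. Each $T_i$ has a submultiset with sum $w$. Choose a minimal one, $S_i$, and note that it has no nonempty submultiset with sum zero.

Add to $S_i$ at most $\|w\|_\infty$ vectors of $\mathcal B$ with sum $-w$, and partition the result into minimal multisets with sum zero. Each of these contains an added vector. Thus $|S_i|\le\xi(b)(2d\Delta+1)^d$, and Theorem 2 gives the claim.

(2) Take $D=U\in\mathcal U$ and $f=0$. The value function is $0$ on $U\mathbb Z^d$ and $\infty$ elsewhere. The convex hull of $U\mathbb Z^d\cap M\mathbb Z^d$ is $\mathbb R^d$, so a convex extension nowhere takes the value $\infty$. Hence $M\mathbb Z^d\subseteq U\mathbb Z^d$ for all $U$, and $\kappa\mid M$.

(3) Take one brick $-x_0e_1+Ux_U=0$ for every $U\in\mathcal U$. The integer kernel has rank one. By Lemma 9, its generator has $|x_0|=\kappa$. ∎

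## 4 Matrices with a Prescribed Determinant

In this section we prove Theorem 4. The constructions of Klein [13] and Shah [19] encode the target in the digits of one row or column. A single row has only $(2\Delta+1)^d$ possible values, which is too few for our purpose. We proceed in three steps instead.

- If $n-1$ rows form a primitive family, the last row can produce any determinant. Reducing it modulo the other rows keeps its entries polynomial in $n$ over the whole range we need (Lemma 10).
- A row with polynomially large entries can be replaced by logarithmically many rows with small entries (Lemma 11).
- It remains to find a primitive family whose volume is close to Hadamard's bound. We obtain one by changing one entry in each row of Paley's quadratic residue matrix [18].

**Lemma 10.** *Let $m_1,\dots,m_n\in\mathbb Z^n$ have $\infty$-norm at most $K$, where $n\ge4$, and let $\delta=|\det(m_1,\dots,m_n)|>0$.*

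1. *Suppose that $m_1,\dots,m_{n-1}$ is primitive. For every integer $z\ge0$ there is $u\in\mathbb Z^n$ with $\det(m_1,\dots,m_{n-1},u)=z$ and $\|u\|_\infty\le(z/\delta+n/2)K$.*
2. *Suppose that $m_1,\dots,m_j$ is primitive, where $j\le n-2$. There is $u\in\mathbb Z^n$ with $\|u\|_\infty\le nK$ such that $m_1,\dots,m_j,u$ is primitive and replacing $m_{j+1}$ by $u$ does not decrease $\delta$.*

**Proof.** (1) By primitivity, some integer vector $u$ gives determinant $z$. Write $u=\sum_i\theta_im_i$, so that $|\theta_n|=z/\delta$. Subtracting integer multiples of $m_1,\dots,m_{n-1}$ preserves the determinant and achieves $|\theta_i|\le\frac12$ for $i<n$.

(2) Extend $m_1,\dots,m_j$ by a vector $v$ to a basis of $\mathbb Z^n\cap\operatorname{span}(m_1,\dots,m_{j+1})$. Extend further by a vector $u$ to a basis of $\mathbb Z^n\cap\operatorname{span}(m_1,\dots,m_{j+2})$. Write $u=\sum_{i\le j+2}\theta_im_i$. In this basis, the coefficient of $u$ in $m_{j+2}$ is the integer $1/\theta_{j+2}$, so $|\theta_{j+2}|\le1$.

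Adding integer multiples of $m_1,\dots,m_{j+1}$ to $u$ preserves the basis property. We may therefore assume that $|\theta_i|\le\frac12$ for $i\le j$ and that $1\le\theta_{j+1}<2$. Then $m_1,\dots,m_j,u$ is primitive and $\|u\|_\infty\le(j/2+3)K\le nK$. The replacement multiplies $\delta$ by $\theta_{j+1}\ge1$. ∎

Let $E\supseteq\{0,1\}$ be a set of allowed integer entries. An *$E$-chain of length $g$* is a sequence $a_0=1,a_1,\dots,a_g$ in which every $a_l$ with $l\ge1$ has the form $-\sum_{j<l}\varepsilon_{jl}a_j$ with $\varepsilon_{jl}\in E$. The chain *represents* the integers $\sum_{j=0}^g\varepsilon_ja_j$ with $\varepsilon_j\in E$. We use two chains.

- For $E=\{-\Delta,\dots,\Delta\}$, put $a_l=\Delta(a_0+\dots+a_{l-1})=\Delta(\Delta+1)^{l-1}$. By induction on $g$, this chain represents all integers of absolute value at most $\Delta(\Delta+1)^g$.
- For $E=\{0,1\}$, take $1,-1,1,-1,2,-2,4,-4,\dots,2^{k-1},-2^{k-1}$. Each negative term is minus its predecessor, and each later positive term is minus the sum of the earlier negative terms. This chain has length $2k+1$ and represents all integers of absolute value at most $2^k$.

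**Lemma 11.** *Let $u$ be a row of a square integer matrix, and suppose that an $E$-chain of length $g$ represents every entry of $u$. Then $u$ can be replaced by $g+1$ rows with entries in $E$, while the other rows are padded with $g$ zeros, without changing the absolute value of the determinant.*

**Proof.** Write $u=\sum_{j=0}^ga_ju_j$, where each $u_j$ has entries in $E$. Define a matrix $W$ with rows $W_0,\dots,W_g$ and columns indexed by $l\in[g]$. Its entry $W_{jl}$ is $\varepsilon_{jl}$ for $j<l$, is $1$ for $j=l$, and is $0$ for $j>l$. Then $\sum_ja_jW_j=0$, and the rows $W_1,\dots,W_g$ form a triangular matrix with unit diagonal.

Use the rows $(u_j,W_j)$ for $j=0,\dots,g$. Adding $a_j$ times row $j$ to row $0$, for each $j\ge1$, turns row $0$ into $(u,0)$. Up to the order of its rows, the matrix is now block triangular. Its diagonal blocks are the original matrix and a matrix of determinant one. ∎

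**Proof of Theorem 4.** Let $p\ge5$ be a prime, let $\chi,\zeta,\gamma$ be as in Lemma 8(4), and put $p^*=\chi(-1)p$. We work in the ring $\mathcal R=\mathbb Z[X]/(X^p-1)$ with the elements

$$G=\sum_{j=1}^{p-1}\chi(j)X^j,\qquad J=\sum_{j=0}^{p-1}X^j.$$

Evaluating at all $p$-th roots of unity shows that

$$G^2=p^*-\chi(-1)J\qquad\text{and}\qquad fJ=f(1)J\quad\text{for all }f\in\mathcal R.\tag{1}$$

For $f\in\mathcal R$, let $N_f$ be the circulant matrix whose columns are the coefficient vectors of $f,Xf,\dots,X^{p-1}f$. Its rows are indexed by $0,\dots,p-1$, and $\det N_f=\prod_{a=0}^{p-1}f(\zeta^a)$.

**Claim 4.1.** *If $1,X,\dots,X^{r-1}$ generate the additive group of $\mathcal R/(f)$, then rows $r,\dots,p-1$ of $N_f$ form a primitive family.*

*Proof.* The columns of $N_f$ generate the ideal $(f)$ as a group. By assumption, they generate $\mathbb Z^p$ together with the first $r$ unit vectors. After deleting the first $r$ coordinates, they therefore generate $\mathbb Z^{p-r}$. ◁

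**Claim 4.2.** *If $d\ge p+\log_2p$, then every integer $0\le z\le\frac1{16}p^{(p-1)/2}\Delta^d$ is the determinant of a matrix in $\{-\Delta,\dots,\Delta\}^{d\times d}$.*

*Proof.* Let $f=\Delta G-X$. Since $\chi(1)=1$, its coefficients lie in $\{-\Delta,\dots,\Delta\}$.

We have $f(1)=-1$, so (1) shows that $J=-fJ$ vanishes in $\mathcal R/(f)$. In this quotient, $X^2=\Delta^2G^2=\Delta^2p^*$, and hence

$$X=X^{p+1}=(\Delta^2p^*)^{(p+1)/2}.$$

So the quotient is generated additively by $1$. By Claim 4.1, rows $1,\dots,p-1$ of $N_f$ are primitive.

We now estimate the determinant. For $1\le a\le p-1$,

$$f(\zeta^a)=\Delta\chi(a)\gamma\cdot(1-y_a),\qquad\text{where } y_a=\frac{\chi(a)\zeta^a}{\Delta\gamma}.$$

These numbers satisfy $\sum_ay_a=1/\Delta$, $\sum_a|y_a|^2\le1$, and $|y_a|\le\frac12$. Since $\ln|1-y|\ge-\operatorname{Re}y-|y|^2$ for $|y|\le\frac12$, we obtain

$$|\det N_f|\ge e^{-2}(\Delta\sqrt p)^{p-1}\ge\tfrac18(\Delta\sqrt p)^{p-1}.$$

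The rows of $N_f$ sum to $(-1,\dots,-1)$. Replacing row $0$ by $(\Delta,\dots,\Delta)$ thus gives a matrix with entries bounded by $\Delta$ and absolute determinant

$$\delta=\Delta|\det N_f|\ge\tfrac18p^{(p-1)/2}\Delta^p.$$

Put $g=d-p$, so that $p\le2^g$ and $z/\delta\le\Delta^g/2$. By Lemma 10(1), we can replace row $0$ by a row $u$ such that the absolute determinant is $z$ and

$$\|u\|_\infty\le\bigl(\Delta^g/2+p/2\bigr)\Delta\le\Delta(\Delta+1)^g.$$

Lemma 11, applied with the first chain, produces a $d\times d$ matrix with the required entries. Negating a row corrects the sign if necessary. ◁

**Claim 4.3.** *If $p\ge11$ and $d\ge p+18\log_2p+9$, then every integer $0\le z\le((\sqrt p-3)/2)^p$ is the determinant of a matrix in $\{0,1\}^{d\times d}$.*

*Proof.* Let $S=\sum_{\chi(j)=1}X^j$ and $f=S-X$. The coefficients of $f$ lie in $\{0,1\}$, and $2S+1=G+J$.

As $(X-1)J=0$, equation (1) gives $(X-1)((2S+1)^2-p^*)=0$. The additive group of $\mathcal R$ is torsion-free and $p^*\equiv1\pmod4$, so

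$$(X-1)\Bigl(S^2+S+\frac{1-p^*}4\Bigr)=0.$$

In $\mathcal R/(f)$ we have $S=X$. Hence $X$ satisfies a monic integer cubic there, and $1,X,X^2$ generate the quotient additively. By Claim 4.1, $p-3$ rows of $N_f$ form a primitive family.

Furthermore, $f(1)=(p-3)/2$ and $f(\zeta^a)=(\chi(a)\gamma-1)/2-\zeta^a$ for $1\le a\le p-1$. Each of these values has absolute value at least $(\sqrt p-3)/2>0$. Thus $N_f$ is nonsingular and $|\det N_f|\ge z$.

Apply Lemma 10(2) twice and then Lemma 10(1). This replaces the three remaining rows by rows of $\infty$-norm at most $p$, $p^2$, and $p^3$, and makes the absolute determinant equal to $z$.

Now apply Lemma 11 to each of these three rows, using the second chain with $k=\lceil3\log_2p\rceil$. The result is a binary matrix with at most $p+18\log_2p+9$ rows. Add an identity block to reach size $d$, and swap two rows if the sign is wrong. ◁

For large $d$, Lemma 8(2) provides a prime $p\le d-18\log_2d-9$ with $d-p=\mathcal O(d^{0.525})$. For this prime,

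$$p^{(p-1)/2}\ge2^{-\mathcal O(d^{0.525}\log d)}\,d^{d/2}\qquad\text{and}\qquad(1-3/\sqrt p)^p\ge2^{-\mathcal O(\sqrt d)}.$$

Claims 4.2 and 4.3 therefore give both parts of the theorem.

For the finitely many remaining values of $d$, enlarge $c$ until the first range ends below $\Delta^d$ and the second contains only $0$. Every $0\le z\le\Delta^d$ is obtained by applying Lemma 11 to the $1\times1$ matrix $(z)$, with the first chain and $g=d-1$. ∎

## 5 Future Directions

We identified the least modulus for affine faithful decompositions and showed that it also governs their order for each right-hand side. Its logarithm equals Hadamard's bound up to a factor $2^{o(d)}$.

The factor $2^{\mathcal O(d^{0.53})}$ in Theorems 3 and 4(1) comes from gaps between primes. For $d=p+\lceil\log_2p\rceil$, Claim 4.2 loses only $d^{\mathcal O(\log d)}$. It would be interesting to know whether the first integer that is not a determinant is always within a factor $d^{\mathcal O(1)}$ of the largest determinant.

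Our lower bounds are unconditional, but they concern decompositions, periods, and Graver bases, and do not bound the running time of arbitrary algorithms. With one global variable, the 2-stage algorithm of [16] has parameter dependence $2^{\mathcal O((\sqrt d\Delta)^d)}$, and a doubly exponential dependence is necessary under the Exponential Time Hypothesis [11]. By Corollary 5, the base $\sqrt d\Delta$ cannot be improved by choosing a smaller universal period. We leave open whether another method can improve it.

## References

1. W. W. Adams, S. Hoşten, P. Loustaunau, and J. L. Miller. SAGBI and SAGBI-Gröbner bases over principal ideal domains. *Journal of Symbolic Computation* 27, 1999.
2. G. Appa and B. Kotnyek. Rational and integral $k$-regular matrices. *Discrete Mathematics* 275, 2004.
3. R. C. Baker, G. Harman, and J. Pintz. The difference between consecutive primes, II. *Proceedings of the London Mathematical Society* 83, 2001.
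4. W. Bruns and J. Gubeladze. Unimodular covers of multiples of polytopes. *Documenta Mathematica* 7, 2002.
5. J. Cslovjecsek, F. Eisenbrand, M. Pilipczuk, M. Venzin, and R. Weismantel. Efficient sequential and parallel algorithms for multistage stochastic integer programming using proximity. *ESA*, 2021.
6. J. Cslovjecsek, M. Koutecký, A. Lassota, M. Pilipczuk, and A. Polak. Parameterized algorithms for block-structured integer programs with large entries. *TheoretiCS* 4, 2025.
7. F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein. Faster algorithms for integer programs with block structure. *ICALP*, 2018.
8. F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. *SODA*, 2026. arXiv:2501.02347.
9. D. Hanson. On the product of the primes. *Canadian Mathematical Bulletin* 15, 1972.
10. K. Ireland and M. Rosen. *A Classical Introduction to Modern Number Theory*. Second edition, Springer, 1990.
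11. K. Jansen, K.-M. Klein, and A. Lassota. The double exponential runtime is tight for 2-stage stochastic ILPs. *IPCO*, 2021.
12. K. Jansen, F. Ohnesorge, and C. Wambsganz. A fixed-parameter algorithm for 4-block integer programming. arXiv:2609.23711, 2026.
13. K.-M. Klein. About the complexity of two-stage stochastic IPs. *Mathematical Programming* 192, 2022.
14. M. Koutecký, A. Lassota, and K. Ligthart. 4-block integer programming is in FPT. arXiv:2609.26746, 2026.
15. A. Lassota and K. Ligthart. Solving 4-block integer linear programs faster using affine decompositions of the right-hand sides. arXiv:2601.23083, 2026.
16. K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.
17. D. Maclagan. Antichains of monomial ideals are finite. *Proceedings of the American Mathematical Society* 129, 2001.
18. R. E. A. C. Paley. On orthogonal matrices. *Journal of Mathematics and Physics* 12, 1933.
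19. R. Shah. Determinants of binary matrices achieve every integral value in $\Omega(2^n/n)$. *Linear Algebra and its Applications* 645, 2022.
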